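# Dynamic Spectrum Management: Universality and Exact Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that $K$ users share $N$ tones, treat interference as noise, and obey individual power budgets. Maximizing the usual system utilities is known to be NP-hard, because tones must be assigned to users. We show that the exact problem, with $N$ fixed and $K$ part of the input, also contains the general problem of solving polynomial inequalities. With two tones and the proportional fairness, harmonic-rate or min-rate utility, the set of optimal allocations can be any nonempty compact basic semialgebraic set, up to a rational homeomorphism. The threshold problems are hard for the existential theory of the reals, $\exists\mathbb R$, even when the tone assignment is given, and the min-rate problem is $\exists\mathbb R$-complete. For the sum-rate, deciding whether a given allocation can be improved is $\exists\mathbb R$-complete with one tone. We then characterize the rate regions available to a group of users when the others have fixed rate targets. The nonempty ones are exactly the compact, downward closed sets whose coordinatewise exponential is semialgebraic, and two identical tones produce them all. Deciding whether such a region is convex, which is the time-sharing condition for a zero duality gap, is $\forall\exists\mathbb R$-complete.

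**Keywords:** Spectrum management, existential theory of the reals, universality, rate region, duality

## I. Introduction

Users of a DSL binder or a wireless band interfere with one another, and their performance depends on how they divide power among tones. Most methods for choosing these powers rely on special structure, such as a waterfilling formula, a convexifying change of variables, or a convex rate region. It is therefore important to know how much structure the problem has in general.

Luo and Zhang [1] proved that sum-rate maximization is NP-hard with one tone. They showed that three fairness utilities lead to convex problems with one tone and to NP-hard problems with three. Hayashi and Luo [2] treated two users with many tones, and Liu [3] and Locatelli and Luo [4] proved NP-hardness in the remaining two-tone cases. On the dual side, Yu and Lui [5] showed that a time-sharing condition removes the duality gap, and [1], [6] studied the gap under fine discretization. With one tone, the set of feasible signal to interference plus noise ratios (SINRs) is log-convex [7].

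The hardness proofs encode discrete choices, such as independent sets, colorings and partitions. They leave open whether these choices are the whole difficulty. The problem might belong to NP, or become convex once the tones have been assigned. They also do not say which sets can be multi-tone rate regions, or how hard the time-sharing condition is to recognize.

This paper addresses these questions for a fixed number of tones and an arbitrary number of users. We prove that exact sum-rate maximization with one tone and exact min-rate maximization with two tones are $\exists\mathbb R$-complete. They are therefore outside NP unless $\mathrm{NP}=\exists\mathbb R$. For all three fairness utilities, we realize an arbitrary bounded system of non-strict polynomial inequalities as the optimal set of a two-tone network with a known tone assignment. Finally, when some users have fixed rate targets, we characterize the rate regions of the remaining users and determine the complexity of testing their convexity. We know of no earlier $\exists\mathbb R$-hardness or universality theorem for this model. The uncomputability results of [8] concern a different quantity, the capacity under arbitrary codes.

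Universality theorems go back to Mnëv [9], and Datta [10] proved one for Nash equilibria. We borrow several algebraic devices. Working with variables near 1 and obtaining squares from reciprocals follow [11]. Taylor approximation in $\exists\mathbb R$ reductions appears in [12], quartic forms are used to study local optimality in [13], and repeated squaring is applied to nonnegativity in [14], [15]. Our contribution is to realize the algebra with Shannon rates and nonnegative crosstalk.

## II. Problem Formulation

A *network* consists of noise powers $\sigma_k^n>0$, crosstalk coefficients $\alpha_{kj}^n\ge0$ and budgets $P_k>0$. An allocation $s\ge0$ is *feasible* if $\sum_n s_k^n\le P_k$ for every $k$. User $k$ obtains the rate

$$u_k(s)=\sum_{n=1}^N\ln\left(1+\frac{s_k^n}{\sigma_k^n+\sum_{j\ne k}\alpha_{kj}^n s_j^n}\right).$$

This is the discrete model of [1], without the normalizing factor $1/N$. The network is *flat* if its coefficients do not depend on $n$. The four utilities are:

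i) sum-rate, $H_1=\frac1K\sum_k u_k$;

ii) proportional fairness, $H_2=(\prod_k u_k)^{1/K}$;

iii) harmonic-rate, $H_3=K/\sum_k u_k^{-1}$, taken to be zero if some rate is zero;

iv) min-rate, $H_4=\min_k u_k$.

For $i\ge2$ we have $H_i\le H_1$, and $H_i=H_1>0$ forces all rates to be equal.

In complexity statements, network data and given allocations are rational, and rate targets and thresholds are logarithms of rationals. The class $\exists\mathbb R$ consists of the problems reducible in polynomial time to the truth of an existential sentence about real polynomial inequalities. It lies between NP and PSPACE. The class $\forall\exists\mathbb R$ is defined likewise, with a universal block of quantifiers preceding the existential block.

A *basic set* is a set

$$V=\{x\in[0,1]^m:\ g_1(x)\ge0,\dots,g_r(x)\ge0\},$$

where the polynomials $g_j$ are listed by monomials, with exponents in unary. Equations are written as pairs of inequalities. Every bounded set defined by finitely many non-strict polynomial inequalities has this form after an affine rescaling.

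We use four published facts.

**(F1)** Deciding whether integer polynomials of degree at most two have a common zero in the closed unit ball is $\exists\mathbb R$-complete [16]. In particular, nonemptiness of a basic set is $\exists\mathbb R$-hard.

**(F2)** Deciding whether $\forall x\in[0,1]^m\ \exists y\in[0,1]^{m'}: f(x,y)=0$, for an integer polynomial $f$, is $\forall\exists\mathbb R$-complete [15].

**(F3)** If an integer quartic form is positive on the unit sphere, its minimum there is at least $4^{-2^L}$, where $L$ is a fixed polynomial in its encoding length [17].

**(F4)** Projections of semialgebraic sets are semialgebraic. Every closed semialgebraic set is a finite union of sets defined by finitely many non-strict polynomial inequalities [18, Ch. 2].

We also use the following case of waterfilling, which follows from strict concavity.

**(W)** Suppose that a user with budget $P$ sees noise plus interference $I$ on one tone, and at least $I+P$ on every other tone. Then its rate is at most $\ln(1+P/I)$, with equality only if it spends its whole budget on the first tone.

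## III. Discrete Frequencies: Exact Complexity

### A. Maximization of sum-rate

**Theorem 1:** For every fixed $N\ge1$, it is $\exists\mathbb R$-complete to decide whether some feasible allocation has a strictly larger sum-rate than a given feasible allocation $s^*$. Hardness holds under the promise that $s^*$ is either the unique global maximizer or not even a local maximizer. For $N=1$, it also holds when the interference at every receiver is always below any fixed positive fraction of its noise.

The proof is in Appendix A. A user that causes no interference transmits at full power, and so contributes a known function of the other powers. Using many such users, we prescribe the Taylor expansion of the sum-rate at $s^*$. The Hessian is made to vanish on a chosen subspace, along which the leading term is an arbitrary quartic form. Optimality of $s^*$ then amounts to the nonnegativity of a quartic form.

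### B. Maximization of the fairness utilities

**Theorem 2:** Fix $N\ge2$. From a basic set $V$ with rational coefficients, one can construct in polynomial time an $N$-tone network with the following properties, simultaneously for $H=H_2,H_3,H_4$.

1) The maximum of $H$ is at most $\ln4$, with equality if and only if $V\ne\emptyset$.

2) The feasible allocations with $H=\ln4$ are the image of $V$ under a homeomorphism given by rational functions over $\mathbb Q$. Each coordinate of the inverse map is an affine function of one power.

3) All these allocations have the same set of active user–tone pairs, and the construction supplies this set.

Consequently, deciding whether $H$ can reach a given threshold is $\exists\mathbb R$-hard, even when the tone assignment is given. For $H_4$ it is $\exists\mathbb R$-complete.

The idea is to make the sum-rate telescope, so that its maximum $K\ln4$ is attained on a large family of allocations. A fairness utility can reach $\ln4$ only at members of this family where all rates agree. Equality of rates then expresses multiplication, and the power budgets express addition. Appendix B gives the details, which also apply to real coefficients.

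**Corollary 1:** For each of $H_2,H_3,H_4$, there are two-tone networks with rational data for which:

1) the optimum is unique and generates the field $\mathbb Q(\beta)$, for any prescribed real algebraic number $\beta$;

2) the optimal set is homeomorphic to any prescribed nonempty finite simplicial complex;

3) the network has size polynomial in $m$, while its unique optimum is rational and requires $2^{\Omega(m)}$ digits.

*Proof.* For 1), move $\beta$ into $[0,1]$ by a rational affine map, and define it by its minimal polynomial and an isolating interval. For 2), impose $\sum_i x_i=1$ and $\prod_{i\in S}x_i=0$ for each non-face $S$. For 3), impose $x_1=1/2$ and $x_{i+1}=x_i^2$. ■

These conclusions need no complexity assumption. By 1), optimal powers cannot in general be expressed by radicals. By 2), no homeomorphic change of the power variables makes the two-tone problem convex in general, even after the tone assignment is fixed, because the optimal set of a convex problem is contractible.

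The table summarizes the position when $K$ is part of the input. The sum-rate column concerns exceeding a threshold, and the other columns concern reaching one.

| Tones | $H_1$ | $H_2$, $H_3$ | $H_4$ |
|---|---|---|---|
| $N=1$ | $\exists\mathbb R$-complete | Convex [1] | Linear feasibility [1] |
| Fixed $N\ge2$ | $\exists\mathbb R$-complete | $\exists\mathbb R$-hard | $\exists\mathbb R$-complete |

## IV. Rate Regions and Duality

An operator often guarantees rates to some users and optimizes over the rest. Call users $1,\dots,m$ *free*, and give every other user $k$ a target $r_k$. The *residual rate region* is

$$D=\{v\in\mathbb R_+^m:\ \text{some feasible }s\text{ has }u_i(s)\ge v_i\ (i\le m),\ u_k(s)\ge r_k\ (k>m)\}.$$

### A. Characterization of rate regions

**Theorem 3:** Fix $N\ge2$. For a nonempty set $D\subset\mathbb R_+^m$, the following are equivalent. Network data are allowed to be real.

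a) $D$ is the residual rate region of a network with finitely many users and tones.

b) $D$ is compact and downward closed in $\mathbb R_+^m$, and $\{(e^{v_1},\dots,e^{v_m}):v\in D\}$ is semialgebraic.

c) $D$ is the residual rate region of a flat $N$-tone network with unit noise and all targets equal to $\ln2$.

Thus residual regions satisfy no laws beyond the evident ones. Additional tones and frequency selectivity produce no region that cannot be produced with two identical tones and more users.

The proof, in Appendix C, uses a pair of users whose targets confine the powers $a,b$ of one of them to the curve $(1+a)(1+b)=2$. Other users impose linear inequalities on each tone. Together these operations generate all polynomial inequalities.

### B. Complexity of the time-sharing condition

Let $D\neq\emptyset$, and let $H:\mathbb R^m\to\mathbb R$ be concave and nondecreasing. Relax the rate constraints of the free users, keeping the budgets and fixed targets. The resulting dual of $\max_{v\in D}H(v)$ is

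$$\inf_{\lambda\ge0}\Big\{H^*(\lambda)+\max_{v\in D}\lambda^{\mathrm T}v\Big\},\qquad H^*(\lambda)=\sup_v\big(H(v)-\lambda^{\mathrm T}v\big). \tag{1}$$

This differs from the dual in [1], which also relaxes the budgets. By Fenchel duality, (1) equals the maximum of $H$ over $\operatorname{conv}D$. The gap is therefore zero if $D$ is convex. If instead $w\in\operatorname{conv}D\setminus D$, then $H(v)=\min_i(v_i-w_i)$ has a negative maximum on $D$ and vanishes at $w$.

Hence (1) has zero gap for every such $H$ exactly when $D$ is convex. This is the time-sharing condition of [5], applied to $D$.

**Theorem 4:** For every fixed $N\ge2$, deciding whether the residual rate region is nonempty is $\exists\mathbb R$-complete, and deciding whether it is convex is $\forall\exists\mathbb R$-complete. Both statements hold for flat networks with unit noise and all targets equal to $\ln2$.

The proof is in Appendix D. Unless $\exists\mathbb R=\forall\exists\mathbb R$, recognizing the condition that justifies the dual method is strictly harder than testing primal feasibility.

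A zero duality gap also does not remove the difficulty in Theorem 1 when spectral masks are present.

**Corollary 2:** For the continuous sum-rate problem of [1] with a flat channel and additional masks $s_k(f)\le P_k$, deciding whether a given constant allocation can be improved is $\exists\mathbb R$-complete.

*Proof.* On the unit band, the masks imply the budgets. The optimum is thus obtained by solving the same one-tone problem at every frequency, and Theorem 1 applies. ■

## V. Discussions

Tone assignment accounts for only part of the difficulty of spectrum management. With two tones and a fairness utility, choosing the powers for a known assignment is already as hard as solving polynomial inequalities. A general structural theory of optimal allocations must therefore restrict the crosstalk or the number of users.

Our results concern exact optimization. The differences in value created by the reductions can be doubly exponentially small, so they give no new bounds on approximation ratios. We do not know whether the threshold problems for $H_2$ and $H_3$ belong to $\exists\mathbb R$, since they involve products and reciprocals of logarithms. We have not proved an analogue of Theorem 2 for the optimal set of the sum-rate, and our reductions do not cover the continuous problem without masks.

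## Appendix A: Proof of Theorem 1

The exponential of a sum of rates is a product of ratios of positive affine functions. Introducing variables for the ratios and partial products proves membership in $\exists\mathbb R$. We prove hardness for $N=1$, and add tones in the last step.

### Step 1: A quartic form

Take an instance of (F1) in variables $x$. Homogenize its polynomials to degree two using a variable $x_0$, and add the form $|x|^2+t^2-x_0^2$. Let $f(y)$, with $y=(x_0,x,t)$, be the sum of the squares of these forms. The instance is solvable exactly when $f$ has a nonzero root.

Take $L$ from (F3). With $w=(w_1,\dots,w_L)$ and $w_0=v/4$, define

$$q(v,y,w)=f(y)+(v^2-|y|^2-|w|^2)^2+\sum_{i=0}^{L-1}(vw_{i+1}-w_i^2)^2-\frac{v^2w_L^2}{72}.$$

We claim that $q$ takes a negative value exactly when the instance is solvable. Put $\omega_i=4^{-2^i}$. If $f$ has a nonzero root $y$, take $v=1$ and $w_i=\omega_i$, and scale $y$ so that $|y|^2+|w|^2=1$. Then $q<0$.

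Suppose that $f$ has no nonzero root. By homogeneity and continuity, it suffices to show $q\ge0$ when $v=1$. Let $E\ge0$ be such that $E^2$ is the sum of the $L+1$ squared expressions following $f(y)$.

If $E\ge1/8$, then $w_L^2\le1+E\le72E^2$, so $q\ge0$.

If $E<1/8$, induction gives $|w_i|\le1/4$ and then $|w_i-\omega_i|\le2E$. Also $|w|\le\frac1{16}+\frac14|w|+E$, so $|w|\le1/4$ and $|y|^2\ge13/16$. By (F3),

$$q\ge\frac{\omega_L}{2}+E^2-\frac{2\omega_L^2+8E^2}{72}>0.$$

This proves the claim. From now on we write the form as $q(\xi)$, with $\xi\in\mathbb R^d$.

### Step 2: Prescribing a Taylor polynomial in one variable

Write $\Delta[a,b](x)=\ln(1+bx)-\ln(1+ax)$. This expression is additive over adjacent intervals.

**Lemma 1:** There is a rational constant $\varepsilon\in(0,1/2)$ with the following property. Let $p$ be a rational polynomial of degree at most six, with $p(0)=0$ and coefficients of magnitude at most $2\varepsilon$. In polynomial time one can find at most 64 rational intervals $[a,b]\subset(0,1]$ such that

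$$\ln(1+x)-\sum\Delta[a,b](x)=p(x)+O(x^7)\qquad(|x|\le1/2),$$

with an absolute implied constant.

*Proof.* We first find a signed measure $\mu$ satisfying

$$\int\ln(1+ux)\,d\mu(u)=p(x)-\ln(1+\varepsilon x)+O(x^7).$$

This prescribes the moments of $\mu$ of orders $1,\dots,6$ as rationals of size $O(\varepsilon)$. We use finite differences, as in Prouhet's construction. Let $\kappa=1/256$, let $\delta_u$ be the unit mass at $u$, and define the convolutions

$$\mu_j=(\delta_{t_j}-\delta_0)*\delta_{1/2+2^{j-1}\kappa}*(\delta_\kappa-\delta_0)*(\delta_{2\kappa}-\delta_0)*\cdots*(\delta_{2^{j-2}\kappa}-\delta_0),$$

where only the first two factors occur for $j=1$.

The moments of $\mu_j$ of order below $j$ vanish. Its moment of order $j$ is a nonzero rational constant times $t_j$. Its higher moments are polynomials in $t_j$ that vanish at zero. We can therefore solve successively for rational $t_1,\dots,t_6=O(\varepsilon)$ so that $\mu=\sum_{j=1}^6\mu_j$ has the required moments. Fix $\varepsilon$ small enough that always $|t_j|<\kappa/2$.

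The integral against $\mu$ is now a sum of at most 63 terms $\pm\Delta[a,b]$. Their intervals are disjoint, since they lie near the distinct points $1/2+i\kappa$, $1\le i\le63$.

Start from $\ln(1+x)=\ln(1+\varepsilon x)+\Delta[\varepsilon,1](x)$. Subtract the term of each component that remains in $[\varepsilon,1]$ after the intervals with a plus sign are removed. Then subtract once more the term of each interval with a minus sign. This uses at most 64 intervals and leaves $\ln(1+\varepsilon x)+\int\ln(1+ux)\,d\mu(u)$. ■

### Step 3: The network

Let $\mathcal C$ be the set of nonzero vectors $c\in\mathbb Z_+^d$ with coordinate sum at most six. It has polynomial size and contains the unit vectors $e_i$. A small rational $\rho\in(0,1)$ will be chosen last.

For each $c\in\mathcal C$, create users $A_c$ and $B_c$ with budget $2\rho$. User $A_c$ has noise $1-\rho$ and receives no interference. User $B_c$ has noise $1-\varepsilon\rho$ and receives crosstalk $\varepsilon$ from $A_c$. Define coordinates $z=(x,\tau)$ by

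$$x_c=s_{A_c}-\rho,\qquad \tau_c=\frac{\varepsilon x_c+s_{B_c}-\rho}{1+\rho}.$$

The feasible values of $z$ form a neighborhood of zero contained in $\|z\|_\infty\le2\rho$. Up to a constant, the two rates add up to

$$\ln(1+x_c)-\ln(1+\varepsilon x_c)+\ln(1+\tau_c). \tag{2}$$

Call a linear form in $z$ *admissible* if it is a nonnegative combination of the deviations $s_{A_c}-\rho$ and $s_{B_c}-\rho$. The forms $x_c$, $\tau_c$ and $(2/\varepsilon)\tau_c\pm x_c$ are admissible.

Given an admissible form $\ell$ and $0<a<b$, a *listener* is a user with budget $b/a-1$ that sees noise plus interference $1+b\ell$ and interferes with nobody. Its noise is positive when $\rho$ is small enough. Lowering its power strictly lowers the sum-rate, so we keep all listeners at full power. Its rate is then

$$\ln(b/a)-\Delta[a,b](\ell).$$

By Lemma 1, listeners on $x_c$ and $\tau_c$ can turn (2), up to a constant, into

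$$p_c(x_c)+\tilde p_c(\tau_c)+O(|z|^7). \tag{3}$$

Here $p_c,\tilde p_c$ are any rational polynomials of degree at most six, without constant term and with coefficients of magnitude at most $\varepsilon$. For $x_c$, the lemma is applied to the sum of $p_c$ and the Taylor polynomial of $\ln(1+\varepsilon x)$.

To couple the variables, let

$$Q(x)=\sum_c\Big(x_c-\sum_i c_ix_{e_i}\Big)^2=\sum_{c,c'}Q_{cc'}x_cx_{c'},$$

with $(Q_{cc'})$ symmetric. Order $\mathcal C$, and for each pair $c<c'$ put

$$\ell=x_c-Q_{cc'}x_{c'},\qquad T=(2/\varepsilon)\big(\tau_c+|Q_{cc'}|\tau_{c'}\big).$$

Both $T+\ell$ and $T-\ell$ are admissible. Add a listener on each, with $[a,b]=[\lambda/2,\lambda]$, where $\lambda\in(0,1]$ is still to be chosen. Together these two listeners have linear term $-\lambda T$ and quadratic term $\frac34\lambda^2(T^2+\ell^2)$.

The off-diagonal terms of $\sum\ell^2$ are those of $-Q$. We can therefore choose the linear and quadratic coefficients in (3) so that the total linear term vanishes and the total quadratic term is

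$$-\tfrac34\lambda^2\big(Q(x)+\tilde Q(\tau)\big),\qquad \tilde Q(\tau)=C_0|\tau|^2-\sum T^2\ge|\tau|^2,$$

for a large enough integer $C_0$. For $3\le j\le6$, let the coefficient of degree $j$ in $p_c$ be $\lambda^2\pi_{cj}$, and let that in $\tilde p_c$ be zero.

Use the linear coordinates $\xi_i=x_{e_i}$ and $\eta$, where $\eta$ lists all $\tau_c$ and all $x_c-\langle c,\xi\rangle$ with $c$ not a unit vector. The sum $F$ of all rates satisfies

$$F(z)-F(0)=\lambda^2G(\xi,\eta)+O(|z|^7),\qquad G=-\eta^{\mathrm T}M\eta+R(\xi,\eta). \tag{4}$$

Here $M\succeq\frac34I$ does not depend on $\lambda$, and $R$ has only terms of degrees three to six. As a function of $z$, the difference $F(z)-F(0)$ does not depend on $\rho$.

### Step 4: Choosing the higher coefficients

We eliminate $\eta$ by a finite Lyapunov–Schmidt reduction. Set

$$h_1(\xi)=\tfrac12M^{-1}\nabla_\eta R(\xi,0),\qquad h(\xi)=\tfrac12M^{-1}\nabla_\eta R(\xi,h_1(\xi)).$$

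Then $h=O(|\xi|^2)$ and $h-h_1=O(|\xi|^3)$, so

$$\nabla_\eta G(\xi,h)=\nabla_\eta R(\xi,h)-\nabla_\eta R(\xi,h_1)=O(|\xi|^4). \tag{5}$$

Let $g(\xi)$ be the part of $G(\xi,h(\xi))$ of degree at most six. It has no terms of degree below three.

Suppose that a homogeneous form $\phi$ of degree $j\ge3$ is added to $R$. Then $h$ changes by $O(|\xi|^{j-1})$. By (5), $G(\xi,h(\xi))$ changes by

$$\phi(\xi,0)+O\big(|\xi|^{j+1}+|\xi|^{j+3}+|\xi|^{2j-2}\big)=\phi(\xi,0)+O(|\xi|^{j+1}).$$

For $\phi=\sum_c\pi_{cj}x_c^j$, we have $\phi(\xi,0)=\sum_c\pi_{cj}\langle c,\xi\rangle^j$. This can be any form of degree $j$, by the polarization identity

$$j!\,\xi_{i_1}\cdots\xi_{i_j}=\sum_{S\subseteq\{1,\dots,j\}}(-1)^{j-|S|}\Big(\sum_{t\in S}\xi_{i_t}\Big)^j.$$

Choosing the coefficients successively for $j=3,4,5,6$, we obtain

$$g(\xi)=-q(\xi)-|\xi|^6.$$

This computation uses the inverse of $M$ and a bounded number of substitutions of polynomials of bounded degree. It takes polynomial time, and it gives $|\pi_{cj}|\le2^{\mathrm{poly}}$ uniformly for $0<\lambda\le1$. Every coefficient required in (3) is thus at most $\lambda2^{\mathrm{poly}}$ in magnitude. Fix a rational $\lambda=2^{-\mathrm{poly}}$ that makes them all at most $\varepsilon$.

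### Step 5: Conclusion for one tone

Put $\zeta=\eta-h(\xi)$. By (4), (5) and Taylor's formula,

$$\lambda^{-2}\big(F(z)-F(0)\big)=-q(\xi)-|\xi|^6-\zeta^{\mathrm T}M\zeta+\mathcal E,$$

where, on a ball of radius $2^{-\mathrm{poly}}$,

$$|\mathcal E|\le2^{\mathrm{poly}}\big(|\xi|^7+|\xi|^4|\zeta|+(|\xi|+|\zeta|)|\zeta|^2\big).$$

These bounds do not depend on $\rho$. Since $2|\xi|^4|\zeta|\le|\xi|(|\xi|^6+|\zeta|^2)$, a choice $\rho=2^{-\mathrm{poly}}$ ensures that $|\mathcal E|\le\frac12(|\xi|^6+|\zeta|^2)$ on the whole feasible set. Only the users $A_c,B_c$ cause interference, and their powers are at most $2\rho$. We can thus also ensure that every noise power is at least $1/2$ and that the interference is below the prescribed fraction of it.

Let $s^*$ correspond to $z=0$, with all listeners at full power. If $q\ge0$, then $s^*$ is the unique global maximizer. If $q(\xi_0)<0$, the points $\xi=t\xi_0$, $\zeta=0$ improve on $s^*$ for all small $t>0$. Step 1 completes the proof for $N=1$.

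### Step 6: Adding a tone

Given any network, let $\bar S=\sum_kP_k$ and $W=(4+\bar S)^2$. Add a tone, and add a user with budget 3, noise 1 on the new tone and noise $W$ elsewhere. On the new tone, the old users have noise $W$ and crosstalk 1 into the new user. There is no other new crosstalk.

Suppose that the old users place total power $S\le\bar S$ on the new tone. They gain at most $S/W$ there. By (W), the new user obtains at most

$$\ln\Big(1+\frac3{1+S}\Big)\le\ln4-\frac{3S}{W}.$$

The sum of all rates is therefore at most $\ln4$ plus the old users' sum on the old tones. Equality holds exactly when $S=0$ and the new user spends its whole budget on the new tone. Both alternatives in Step 5 are preserved, and repeating this step proves the theorem for every fixed $N$. ■

## Appendix B: Proof of Theorem 2

### Step 1: A normal form

Scale each $g_j$ so that the magnitudes of its coefficients sum to at most one. Introduce variables for coefficients, partial products and partial sums. This expresses $V$ by equations $x+y=z$ and $xy=z$, together with interval constraints inside $[-1,1]$. Every new variable is a polynomial function of the original ones.

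Let $\delta=1/27$, and represent each variable $x$ by the unknown $1+\delta x$. Call $X$ the *displacement* of an unknown $1+X$. A relation $a+2b=3c$ between unknowns is the same relation between their displacements. With the constant unknown 1, it gives the following operations:

- $X+2\cdot0=3Z$ gives $Z=X/3$.
- Combining this with $0+2Y=3Z$ gives $Y=X/2$.
- The relations $X+2(Y/2)=3Z$ and $U+2\cdot0=3Z$ give $U=X+Y$.

The equation $xy=z$ becomes $(1+\delta x)(1+\delta y)=1+U$, where $U=\delta x+\delta y+(\delta z)/27$ is computed by these operations. All displacements have magnitude at most $1/9$.

Finally, replace each relation $a+2b=3c$ by

$$\frac ac+2\,\frac bc\le3,\qquad 3\,\frac cb-\frac ab\le2.$$

The four quotients are new unknowns, defined by multiplication equations, and they lie in $[4/5,5/4]$.

We obtain a system $\Sigma$ in unknowns $\xi_1,\dots,\xi_M$, each restricted to a rational interval inside $[3/4,4/3]$. Its other constraints have the forms

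$$\xi_a\xi_b=\xi_c\quad(b\ne c),\qquad 2\xi_a+\xi_b\le3\quad(a\ne b),\qquad 3\xi_a-\xi_b\le2\quad(a\ne b).$$

Its solutions correspond bijectively to the points of $V$, through rational functions without poles on $V$.

### Step 2: The network

Consider vertices $0,1,\dots,M$, and put $\xi_0=1$. An arc $a\to b$ between nonzero vertices is placed on tone 1 if $a<b$, and on tone 2 if $a>b$. An arc incident with 0 may be placed on either tone.

Each *main user* owns two weighted arcs, one on each tone. Create the following main users. In every row, the two arcs can be placed on different tones.

| Constraint | Arcs | Weights | Budget |
|---|---|---|---|
| $\xi_a\le h$ | $0\to a,\ a\to0$ | $1,1$ | $1+h$ |
| $\xi_a\ge l$ | $0\to a,\ a\to0$ | $1,3$ | $5-l$ |
| $2\xi_a+\xi_b\le3$ | $b\to a,\ a\to b$ | $5,4$ | $9$ |
| $3\xi_a-\xi_b\le2$ | $b\to a,\ a\to b$ | $5,1$ | $6$ |
| $\xi_a\xi_b=\xi_c$, first user | $0\to a,\ c\to b$ | $1,1$ | $4$ |
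| $\xi_a\xi_b=\xi_c$, second user | $a\to0,\ b\to c$ | $1,1$ | $4$ |

Over the two tones together, each vertex has equal indegree and outdegree. Its imbalances on the two tones are therefore opposite. Cancel them by adding main users with arcs $0\to a$ and $a\to0$ on suitable tones, unit weights and budget 4. Every nonzero vertex now has equal, positive indegree and outdegree on each tone.

For an arc $e$, let $y_e$ be its owner's power on its tone divided by its weight. The budgets imply $0\le y_e\le6$. On tone $n$, put $\eta_0^n=1$ and define

$$t_e=\frac{\eta_a^n+y_e}{2}\quad(e:a\to b),\qquad \eta_b^n=\text{the mean of }t_e\text{ over the arcs entering }b\quad(b\ne0). \tag{6}$$

This recursion runs through the nonzero vertices in increasing order on tone 1, and in decreasing order on tone 2. By induction, $0<t_e\le6$. Each $\eta_a^n$ is affine in the powers on tone $n$, with nonnegative coefficients and a positive constant term. It does not involve any arc leaving $a$.

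We may thus define the noise plus interference on $e:a\to b$ to be the weight of $e$ times $\eta_a^n$. The rate earned on this arc is

$$\ln(1+y_e/\eta_a^n)=\ln2+\ln t_e-\ln\eta_a^n. \tag{7}$$

The coefficients have polynomial encoding length, because each vertex contributes only twice its indegree to a common denominator.

For each arc $e$ entering 0, add four *listeners* with budget 9 that interfere with nobody. Each sees noise plus interference $2+t_e$ on the tone of $e$, and noise 17 on the other tone. By (W), its rate is at most $\ln\frac{t_e+11}{t_e+2}$.

### Step 3: The sum-rate bound

The function $\psi(t)=\ln t+4\ln\frac{t+11}{t+2}$ satisfies

$$\psi'(t)=\frac{(t-1)(t-22)}{t(t+2)(t+11)}.$$

Its unique maximum on $(0,6]$ is $\psi(1)=4\ln4$.

Sum (7) over all arcs and add the listeners' rates. On tone $n$, a nonzero vertex $b$ with indegree and outdegree $d$ contributes

$$\sum_{e\text{ entering }b}\ln t_e-d\ln\eta_b^n\le0,$$

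by the arithmetic–geometric mean inequality. The term $\ln t_e$ of an arc entering 0 contributes at most $4\ln4$ together with its four listeners. The remaining terms contribute $\ln4$ per main user. Hence

$$\sum_ku_k\le K\ln4. \tag{8}$$

Equality holds exactly when every listener spends its whole budget on its designated tone and $t_e=\eta_b^n$ for every arc $e:a\to b$, including those with $b=0$.

### Step 4: The optimal set

By (8), we have $H\le\ln4$. Suppose that $H=\ln4$. Then (8) is an equality and every rate is $\ln4$. A main user with arcs $a\to b$ on tone 1 and $a'\to b'$ on tone 2 therefore enforces

$$\eta_b^1\eta_{b'}^2=\eta_a^1\eta_{a'}^2.$$

The users in the first row of the table give $\eta_a^1=\eta_a^2$. Call this common value $\xi_a$. The multiplication users then give $\xi_a\xi_b=\xi_c$. Also, by (6),

$$y_e=2\xi_b-\xi_a\qquad(e:a\to b). \tag{9}$$

The total powers in the first four rows of the table are consequently

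$$1+\xi_a,\qquad 5-\xi_a,\qquad 6\xi_a+3\xi_b,\qquad 9\xi_a-3\xi_b.$$

Their budgets enforce the stated inequalities, so $\xi$ solves $\Sigma$.

Conversely, let $\xi$ solve $\Sigma$. Define the main users' powers by (9), and give each listener full power on its designated tone. Then $1/6\le y_e<2$, and all budgets hold. Induction in (6) gives $\eta_a^n=\xi_a$, so every rate equals $\ln4$.

This proves 1) and 2), since $\xi_a=(1+y_e)/2$ for any arc $e:0\to a$. It also proves 3), since every $y_e$ is positive.

For $N>2$, apply Step 6 of Appendix A. It preserves (8) and its equality cases, and each added user has rate $\ln4$ in those cases. Hardness follows from (F1). For $H_4$, membership in $\exists\mathbb R$ follows by exponentiating the rate constraints. ■

## Appendix C: Proof of Theorem 3

Clearly c) implies a). Under a), the allocations meeting the targets form a compact set, so $D$ is compact. It is downward closed by definition, and its exponential is semialgebraic by (F4). It remains to show that b) implies c).

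All networks below are flat with unit noise, and all users other than the free ones have target $\ln2$. Crosstalk is zero unless specified.

**Labelling the tones.** Create $N$ *beacons* with budget 1 and mutual crosstalk 1. If their powers on a tone are $s_1,\dots,s_N$, their total rate on that tone is at most

$$\sum_k\ln\Big(1+\frac{s_k}{1+s_1+\dots+s_{k-1}}\Big)=\ln\Big(1+\sum_ks_k\Big).$$

Equality requires that at most one beacon is active there and that an active beacon receives no interference. By strict concavity, the beacons' total rate over all tones is at most $N\ln2$, and equality requires total beacon power 1 on each tone.

The beacons thus meet their targets exactly when they occupy distinct tones at full power without interference. Number the tones so that beacon $n$ occupies tone $n$. We can now *bar* another user from tone $n$ by giving it crosstalk 1 into beacon $n$. This does not restrict its use of the other tones.

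**Guards.** A *guard* is a user barred from all tones except one, with budget $1+c$. It can meet its target exactly when the interference on that tone is at most $c$. It interferes only with the beacons used to bar it. Guards therefore impose arbitrary inequalities $\sum_j\alpha_js_j^n\le c$ with $\alpha_j\ge0$. If $c<0$, we use budget $1/2$ instead, which makes the target impossible, as required.

**Cells.** A *cell* has two users with budget 2, both barred from tones $3,\dots,N$. Let their powers on tones 1 and 2 be $(a,b)$ and $(a',b')$. The first user has crosstalk 1 into the second. Two guards impose $a+a'\le1$ and $b+b'\le1$. The two rates add up to

$$\ln(1+a+a')+\ln(1+b+b')\le2\ln2.$$

Both targets are therefore met exactly when

$$a'=1-a,\qquad b'=1-b,\qquad (1+a)(1+b)=2. \tag{10}$$

Every $a\in[0,1]$ is possible, and it determines the other three powers. Call $a$ the *value* of the cell.

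Because the complements $a'$ and $b'$ are available, guards can impose linear inequalities with coefficients of either sign on the $a$'s of different cells. They can do the same, separately, on the $b$'s. Linear equations are imposed by pairs of inequalities.

**Polynomials.** Given a cell with value $x$, add three cells and impose

$$a_1=x/2,\qquad a_2=x/3,\qquad b_3=3b_1-2b_2.$$

By (10),

$$1+b_3=\frac6{1+x/2}-\frac4{1+x/3}=\frac2{(1+x/2)(1+x/3)}.$$

Thus $a_3=(5x+x^2)/6$, which lies in $[0,1]$ for every $x\in[0,1]$. A further cell can be given the value $6a_3-5x=x^2$.

Products follow from $xy=2\left(\frac{x+y}2\right)^2-\frac{x^2+y^2}2$, with all cell values in $[0,1]$. We can therefore build a cell for every monomial, and impose each polynomial inequality by a guard. This proves the following lemma.

**Lemma 2:** For every basic set $V$, there is a flat $N$-tone network with unit noise and designated cells whose values, over the allocations giving every user at least $\ln2$, range exactly over $V$. For rational coefficients, the construction takes polynomial time.

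**The free users.** Let $D$ satisfy b). Choose $C>0$ so that

$$\Gamma=\big\{\big((e^{v_i}-1)/C\big)_{i\le m}:v\in D\big\}\subseteq[0,1]^m.$$

By (F4), $\Gamma$ is a finite union of sets $\{x:g_{tj}(x)\ge0\text{ for all }j\}$. It is therefore the projection onto $x$ of the basic set in variables $(x,w)$ defined by $\sum_tw_t=1$ and $w_tg_{tj}(x)\ge0$. Apply Lemma 2 to this set.

Add $m$ free users with budget $C$, each barred from all tones except tone 1 and receiving no interference. For free user $i$, add a guard imposing $s_i^1+C(1-x_i)\le C$, where $1-x_i$ is the complementary power in the cell of $x_i$.

For a given $x\in\Gamma$, the free users can independently obtain exactly the rates in $[0,\ln(1+Cx_i)]$. Since $D$ is downward closed, the residual region is $D$. ■

## Appendix D: Proof of Theorem 4

Nonemptiness belongs to $\exists\mathbb R$ after the targets are exponentiated. Hardness follows from (F1) and Lemma 2, with one isolated free user added.

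Since $D$ is closed, it is convex exactly when it is midpoint convex. This says that for any two feasible allocations $s,s'$ meeting the targets, there is a third such allocation $s''$ with

$$e^{2u_i(s'')}\ge e^{u_i(s)}e^{u_i(s')}\qquad\text{for every free user }i.$$

Clearing the positive denominators gives a $\forall\exists$ sentence of polynomial size.

For hardness, take an instance of (F2) with $m\ge1$, and let

$$S=\{x\in[0,1]^m:\ f(x,y)=0\text{ for some }y\in[0,1]^{m'}\}.$$

This set is closed. Consider the basic set in variables $(x,x',y)$ defined by

$$f(x,y)\sum_ix_i(1-x_i)=0,\qquad (1+x_i)(1+x_i')=2\quad(1\le i\le m).$$

Its projection onto $x$ is $S'=S\cup\{0,1\}^m$. Apply Lemma 2, and attach $2m$ free users to the coordinates $(x,x')$ as in Appendix C, with $C=1$. The residual region $D$ is the downward closure of the points

$$v(x)=\big(\ln(1+x_i),\ \ln2-\ln(1+x_i)\big)_{i\le m},\qquad x\in S'.$$

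If $S=[0,1]^m$, then $D$ is a product of $m$ triangles and is convex.

Conversely, suppose that $D$ is convex. It contains $v(x)$ for every vertex $x$ of the cube. The convex hull of these points is $\{v(x):x\in[0,1]^m\}$, so $D$ contains this whole set. No point of this set dominates another, because each pair of coordinates sums to $\ln2$. Hence $S'=[0,1]^m$. The closed set $S$ then contains the cube minus its vertices, and so equals the cube.

Thus $D$ is convex exactly when the sentence in (F2) is true. ■
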